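\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sel}{\mathcal{D}H}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dG}{\,\mathrm{d}G}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Fully nonlinear second-order mean field games without the Cordes condition or convexity of the domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
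\maketitle

\begin{abstract}
We study stationary mean field games with controlled diffusion, a possibly nondifferentiable Hamiltonian and Dirichlet conditions, in dimension $d\ge2$. Sales and Smears proved existence in $H^2\times L^2$ for Cordes coefficients, convex domains and completely continuous couplings. We allow any continuous diffusion coefficient with values in a compact convex set $\C$ of positive definite matrices. To $\C$ we attach an exponent $p_*\in[1,d)$, which is below $2$ under the Cordes condition. For $p>p_*$ we prove existence in $W^{2,p}_{\loc}\times L^{p'}$ for every pseudomonotone coupling from $L^{p'}$ to $L^p$ and every nonnegative measure source in $W^{-2,p'}(\R^d)$. The domain may be any bounded open set on which the Dirichlet problem for the maximal expected exit time is solvable, for instance any Lipschitz domain. The solution is unique for strictly monotone couplings. The condition on the domain is necessary for existence for all data. The exponent is also sharp: for $1<p\le p_*$, existence fails for the extremal Hamiltonian of $\C$ and some constant coupling.

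\medskip\noindent\textbf{Keywords.} Mean field games, fully nonlinear equations, partial differential inclusions, critical exponents, nonsmooth domains.

\medskip\noindent\textbf{Mathematics Subject Classification.} 35Q89, 35J60, 35B45, 49N80.
\end{abstract}

\section{Introduction}

\subsection{Fully nonlinear mean field games}

Mean field games (MFG) describe equilibria among many small players \cite{HMC,LL}. Suppose that the players enter a bounded open set $\Omega\subset\R^d$ at a rate $G$, control their own diffusion, and leave at the boundary. The value function $u$ and the density $m$ then formally satisfy
\begin{subequations}\label{eq:mfg}
\begin{alignat}{2}
H(x,D^2u)&=F[m]&\quad&\text{in }\Omega,\\
-D^2:(\bar a m)=G,\qquad -\bar a&\in\partial_MH(x,D^2u)&&\text{in }\Omega,\\
u=0,\qquad m&=0&&\text{on }\partial\Omega,
\end{alignat}
\end{subequations}
where $F$ is the coupling and
\begin{equation}\label{eq:H}
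H(x,M)=\max_{\alpha\in\A}\{-a(x,\alpha):M-f(x,\alpha)\}.
\end{equation}
The first line is a Hamilton--Jacobi--Bellman (HJB) equation. The second is a Kolmogorov--Fokker--Planck (KFP) equation. Since $H$ need not be differentiable, it is written as a partial differential inclusion (PDI), following Osborne and Smears \cite{OS}.

Equilibria with controlled diffusion have been constructed through martingale problems by Lacker \cite{Lacker}, and through occupation measures by Dumitrescu, Leutscher and Tankov \cite{DLT}. On the PDE side, Andrade and Pimentel \cite{AP} treat systems of potential type, Chowdhury, Jakobsen and Krupski \cite{CJK} treat Hamiltonians that are functions of a single diffusion operator, and Ferreira and Gomes \cite{FG} obtain weak solutions of monotone systems.

The closest work is that of Sales and Smears \cite{SS}. They show that the PDI is equivalent to a variational inequality (VI). They then prove, in \cite[Theorem~3.3]{SS}, that a solution exists in $(H^2\cap H^1_0)\times L^2$ for every nonnegative $G\in(H^2\cap H^1_0)^*$. For this they assume that $\Omega$ is convex, that $F\colon L^2\to L^2$ is completely continuous, and that $a$ is uniformly elliptic and satisfies the Cordes condition
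\begin{equation}\label{eq:cordes}
(d-1+\varepsilon)|a|^2\le(\Tr a)^2\qquad\text{for some }\varepsilon>0 .
\end{equation}
These hypotheses exclude re-entrant corners, local couplings and, when $d\ge3$, strongly anisotropic diffusions. We know of no later result that removes them for \eqref{eq:mfg}.

\subsection{MFG with uniformly elliptic coefficients and main results}

Let $d\ge2$, and let $a$ take values in a compact convex set $\C$ of positive definite matrices. We define a critical exponent $p_*=p_*(\C)\in[1,d)$. Our main result, Theorem~\ref{thm:exist}, gives a solution with $u\in W^{2,p}_{\loc}(\Omega)$ and $m\in L^{p'}(\Omega)$ for every nonnegative measure $G$ on $\Omega$ that lies in $W^{-2,p'}(\R^d)$. The three hypotheses of \cite{SS} are replaced as follows.
\begin{enumerate}
\item The Cordes condition is replaced by $p>p_*$. Every $p\ge d$ is allowed under uniform ellipticity alone, and $p=2$ is allowed under \eqref{eq:cordes}.
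\item Convexity of $\Omega$ is replaced by the solvability of one Dirichlet problem, that for the maximal expected exit time. This holds if the complement of $\Omega$ has positive upper density at each boundary point.
\item Complete continuity of $F$ is replaced by pseudomonotonicity from $L^{p'}$ to $L^p$. This allows a local nondecreasing term of growth at most $m^{1/(p-1)}$ in addition to a completely continuous term.
\end{enumerate}
The equivalence of the PDI and VI problems, and uniqueness for strictly monotone couplings, hold in the same setting. Corollary~\ref{cor:cases} contains the existence statement of \cite{SS} for $d\ge2$.

Theorem~\ref{thm:sharp} shows that the first two conditions are exactly what is needed for existence for all data with diffusion in $\C$. In particular, for $d\ge3$ the theorem of \cite{SS} becomes false if $\varepsilon=0$ is allowed in \eqref{eq:cordes}. A change of function spaces is therefore unavoidable.

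\subsection{Approach to the analysis and further contributions}

The proof in \cite{SS} solves the linear KFP equation for a given measurable $\bar a$. Without the Cordes condition, such linear problems are not well posed in general \cite{Nad}. We use only the solution operator $U$ of the HJB equation. The functional $J(\phi)=\int U(\phi)\dG$ is concave, and the VI says that $m$ is a supergradient of $J$ at $F[m]$. Convex conjugation turns this into a classical variational inequality for $m$ alone. This step is an analytic counterpart of the use of occupation measures in \cite{DLT}.

The next difficulty is the boundary condition for $m$. On a rough domain $D^2u$ need not belong to $L^p(\Omega)$, and $m$ has no trace. We show that the boundary condition reduces to a single inequality involving the exit time (Lemma~\ref{lem:kato}). We then adapt the minimax idea of \cite{SS} to select an $\bar a$ that satisfies this inequality together with the interior equation.

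Finally, reaching $p_*$ requires $W^{2,p}$ estimates for exponents that may lie below $d/2$, where solutions can be unbounded. The estimates of Caffarelli \cite{CC} and Escauriaza \cite{Esc} rest on the Aleksandrov--Bakelman--Pucci (ABP) bound in $L^\infty$, which is false there. Theorem~\ref{thm:CZ} gives the interior estimate for every $p>p_*$. Its proof is the sharp function method of Krylov \cite{KryVMO,DKL}, with Lin's estimate \cite{Lin} replaced by a version that needs no $L^\infty$ bound. The endpoint $p=p_*$ is settled by the reverse H\"older argument of Fabes and Stroock \cite{FS}. Related $L^p$ estimates and critical exponents for Pucci equations are studied by Dong and Kitano \cite{DK}.

Section~\ref{sec:notation} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:elliptic} develops the elliptic theory. Equivalence, existence and uniqueness, and necessity are proved in Sections~\ref{sec:equiv}, \ref{sec:exist} and~\ref{sec:sharp}. Appendix~\ref{app} establishes the properties of $p_*$.

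\section{Notation and formulation of the problem}\label{sec:notation}

Throughout, $d\ge2$, $1<p<\infty$, $p'=p/(p-1)$, and $\Omega\subset\R^d$ is nonempty, bounded and open. We write $\norm{v}_{q,D}=(\int_D|v|^q)^{1/q}$ for any $q>0$, and $(m,h)=\int_\Omega mh$. The nonnegative functions in $L^q$ form the cone $L^q_+$. We set $W=W^{2,p}(\R^d)$, and $v_\delta$ denotes a standard mollification of $v$. Pointwise relations hold almost everywhere.

The set $\A$ is a compact metric space, and $a$ and $f$ are continuous on $\overline\Omega\times\A$. The values of $a$ lie in a compact convex set $\C$ of symmetric positive definite matrices.

\subsection{The Hamiltonian and the critical exponent}

Define
\[
P^-(M)=\min_{A\in\C}(-A:M),\qquad P^+(M)=\max_{A\in\C}(-A:M)=-P^-(-M).
\]
We write $H[v]=H(\cdot,D^2v)$ and $P^\pm[v]=P^\pm(D^2v)$. Then
\begin{equation}\label{eq:diff}
P^-[v-w]\le H[v]-H[w]\le P^+[v-w],
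\end{equation}
and the same holds with $P^\pm$ in place of $H$. An \emph{operator of class $\C$} is an operator $L=-\bar a:D^2$ with $\bar a$ measurable and $\C$-valued. Since $\C$ is convex, $P^-[v]\le h\le P^+[v]$ holds if and only if $Lv=h$ for some such $L$.

The subdifferential $\partial_MH(x,M)$ is contained in $\conv\{-a(x,\alpha):\alpha\in\A\}$ \cite[Proposition~2.2]{SS}. Let $\Sel[v]$ be the set of measurable selections of $x\mapsto\partial_MH(x,D^2v(x))$. It is nonempty, convex, bounded in $L^\infty$ and closed in $L^2$. It is therefore weak-$*$ compact in $L^\infty$.

For $g\in L^\infty_+(B_1)$, let $\psi_g\ge0$ be the strong solution of $P^-[\psi_g]=g$ in $B_1$ with $\psi_g=0$ on $\partial B_1$; see (K1) in Section~\ref{sec:elliptic}. It represents the largest expected integral of $g$ that a player can collect before leaving $B_1$. For $s\ge1$, consider the property
\begin{equation}\tag{$\mathrm A_s$}
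\inf_{B_{1/2}}\psi_g\le C\norm{g}_{s,B_1}\qquad\text{for some $C$ and all }g\in L^\infty_+(B_1).
\end{equation}
This is the ABP estimate with an infimum in place of the supremum. It becomes weaker as $s$ grows. The \emph{critical exponent} is
\[
p_*=p_*(\C)=\inf\{s\ge1:(\mathrm A_s)\text{ holds}\}.
\]

\begin{proposition}\label{prop:pstar}
\begin{enumerate}
\item[(i)] For $s>1$, property $(\mathrm A_s)$ holds if and only if $s>p_*$.
\item[(ii)] We always have $p_*<d$. If the matrices in $\C$ satisfy \eqref{eq:cordes} with a common $\varepsilon>0$, then $p_*<2$.
\item[(iii)] Let $c>0$ and $\Lambda\ge1$. If $\C$ contains $c(I+(\Lambda-1)e\otimes e)$ for every unit vector $e$, then $p_*\ge d\Lambda/(\Lambda+d-1)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app}.

\begin{remark}
For Pucci's class $\C=\{A\ge\kappa I:\Tr A=1\}$, part (iii) gives $p_*\ge p_\kappa:=d(1-(d-1)\kappa)$. Pucci conjectured that the ABP estimate holds in $L^s$ for this class when $s>\max\{d/2,p_\kappa\}$. This is proved in \cite{AIM} for $d=2$ and in the recent preprints \cite{CTW,HW} in higher dimensions. It follows that $p_*=p_\kappa$ whenever $p_\kappa\ge d/2$. We do not use this below.
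\end{remark}

\begin{assumption}\label{as:p}
The exponent satisfies $p>p_*(\C)$.
\end{assumption}

\subsection{The domain, the source and the coupling}

For an open set $D\subset\Omega$, let $V_-(D)$ consist of the $v\in W^{2,p}_{\loc}(D)$ with the following property. For each $\epsilon>0$ there are a compact set $K\subset D$ and an $\eta\in W$ such that
\begin{equation}\label{eq:Vminus}
\norm{\eta}_W\le\epsilon,\qquad v\le\eta\quad\text{in }D\setminus K .
\end{equation}
This is our meaning of ``$v\le0$ on $\partial D$''. The set $V_-(D)$ is a convex cone. It contains every $v\in W^{2,p}_{\loc}(D)$ with $\limsup_{x\to\partial D}v\le0$, and every $v\in W^{2,p}_{\loc}(D)$ that lies below one of its elements. We work in the linear space
\[
V=\{v:\ v\in V_-(\Omega)\text{ and }-v\in V_-(\Omega)\}.
\]
If $p>d/2$, the Sobolev embedding shows that $V$ consists of the functions in $W^{2,p}_{\loc}(\Omega)\cap C(\overline\Omega)$ that vanish on $\partial\Omega$.

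\begin{assumption}\label{as:dom}
There is a $\tau\in V$ with $\min_{\alpha\in\A}\{-a(x,\alpha):D^2\tau\}=1$ in $\Omega$.
\end{assumption}

The function $\tau$ represents the maximal expected exit time from $\Omega$. Given Assumption~\ref{as:p}, Lemma~\ref{lem:density} shows that Assumption~\ref{as:dom} holds if
\begin{equation}\label{eq:density}
\limsup_{r\to0}\,r^{-d}|B_r(x_0)\setminus\Omega|>0\qquad\text{for every }x_0\in\partial\Omega .
\end{equation}
This covers Lipschitz domains and all domains with an exterior cone at each boundary point.

\begin{assumption}\label{as:G}
The source $G$ is a finite nonnegative Borel measure on $\Omega$, and there is a constant $C_G$ such that $\int|\eta|\dG\le C_G\norm{\eta}_W$ for all $\eta\in C_c^\infty(\R^d)$.
\end{assumption}

For a nonnegative measure this says that $G\in W^{-2,p'}(\R^d)$, because $|\eta|\le(1-\Delta)^{-1}|(1-\Delta)\eta|$. Every finite measure qualifies if $p>d/2$. The mollifications of any $v\in W^{2,p}_{\loc}(\Omega)$ converge in $L^1_{\loc}(\Omega;G)$, and we use the limit when we integrate $v$ against $G$. This convention preserves inequalities on open sets, and it extends the bound in Assumption~\ref{as:G} to all $\eta\in W$.

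A map $F\colon L^{p'}(\Omega)\to L^p(\Omega)$ is \emph{pseudomonotone} if it is bounded on bounded sets and has the following property. Whenever $m_j\rightharpoonup m$ and $\limsup_j(m_j-m,F[m_j])\le0$, we have
\[
\liminf_j\,(m_j-\mu,F[m_j])\ge(m-\mu,F[m])\qquad\text{for all }\mu\in L^{p'}(\Omega).
\]

\begin{example}
Let $F_0\colon L^{p'}\to L^p$ be completely continuous. Let $k(x,t)$ be a Carath\'eodory function, nondecreasing in $t\ge0$, with $|k(x,t)|\le k_0(x)+Ct^{1/(p-1)}$ and $k_0\in L^p(\Omega)$. Then $m\mapsto k(\cdot,m^+)$ is bounded, continuous and monotone. Hence $F[m]=F_0[m]+k(\cdot,m^+)$ is pseudomonotone \cite[Chapter~27]{Zeidler}.
\end{example}

\subsection{Formulations of the problem}

\paragraph{The PDI problem.} Find $(u,m)\in V\times L^{p'}_+(\Omega)$ such that $H[u]=F[m]$ and, for some $-\bar a\in\Sel[u]$,
\begin{equation}\label{eq:PDI}
\int v\dG\le(m,h)\qquad\text{for all }v\in V,\ h\in L^p(\Omega)\text{ with }-\bar a:D^2v\le h .
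\end{equation}
If $v\in V$ and $\bar a:D^2v\in L^p(\Omega)$, we may apply \eqref{eq:PDI} to $\pm v$. This gives the very weak form $(m,-\bar a:D^2v)=\int v\dG$ used in \cite{SS}. We impose the stronger one-sided form because the equation $-\bar a:D^2v=h$ need not have a strong solution. For the same reason, the sign of $m$ is part of the definition.

\paragraph{The VI problem.} Find $(u,m)\in V\times L^{p'}_+(\Omega)$ such that $H[u]=F[m]$ and
\begin{equation}\label{eq:VI}
\int(v-u)\dG\le(m,H[v]-H[u])\qquad\text{for all }v\in V\text{ with }H[v]\in L^p(\Omega).
\end{equation}

Under our assumptions, Lemma~\ref{lem:comp} shows that $v^+\in L^1(G)$ in \eqref{eq:PDI} and that $u,v\in L^1(G)$ in \eqref{eq:VI}. All the integrals are therefore defined.

\section{Main results}\label{sec:main}

\subsection{Equivalence of the two formulations}

\begin{theorem}[Equivalence]\label{thm:equiv}
Let Assumptions~\ref{as:p}, \ref{as:dom} and~\ref{as:G} hold, and let $F\colon L^{p'}(\Omega)\to L^p(\Omega)$ be any map. Then the PDI problem and the VI problem have the same solutions.
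\end{theorem}

\subsection{Existence of a solution}

\begin{theorem}[Existence]\label{thm:exist}
Let Assumptions~\ref{as:p}, \ref{as:dom} and~\ref{as:G} hold, and let $F\colon L^{p'}(\Omega)\to L^p(\Omega)$ be pseudomonotone. Then the PDI problem, and equivalently the VI problem, has a solution $(u,m)\in V\times L^{p'}_+(\Omega)$. For every solution and every open $D\Subset\Omega$,
\begin{equation}\label{eq:bounds}
\norm{m}_{p',\Omega}\le CC_G,\qquad
\norm{u}_{p,\Omega}+\norm{u}_{W^{2,p}(D)}\le C_D\big(\norm{F[m]}_{p,\Omega}+\norm{f}_\infty\big).
\end{equation}
Here $C$ depends only on $d$, $p$, $\C$ and $\diam\Omega$, and $C_D$ does not depend on $f$, $F$ or $G$.
\end{theorem}

\begin{corollary}\label{cor:cases}
Let $F\colon L^{p'}(\Omega)\to L^p(\Omega)$ be pseudomonotone.
\begin{enumerate}
\item[(a)] If $p\ge d$ and $\Omega$ satisfies \eqref{eq:density}, a solution exists for every continuous uniformly elliptic $a$ and every finite measure $G\ge0$ on $\Omega$. Moreover $u\in C(\overline\Omega)$ and $u=0$ on $\partial\Omega$.
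\item[(b)] If $p=2$, $a$ satisfies \eqref{eq:cordes} and $\Omega$ satisfies \eqref{eq:density}, a solution exists in $H^2_{\loc}(\Omega)\times L^2(\Omega)$ for every $G$ satisfying Assumption~\ref{as:G}.
\item[(c)] If $p=2$, $a$ satisfies \eqref{eq:cordes} and $\Omega$ is convex, the problems of \cite{SS} have a solution in $(H^2\cap H^1_0)\times L^2_+$ for every nonnegative $G\in(H^2\cap H^1_0)^*$.
\end{enumerate}
\end{corollary}

\subsection{Uniqueness of the solution}

\begin{theorem}[Uniqueness]\label{thm:unique}
Let Assumptions~\ref{as:p}, \ref{as:dom} and~\ref{as:G} hold. Suppose that $F\colon L^{p'}(\Omega)\to L^p(\Omega)$ satisfies $(m_1-m_2,F[m_1]-F[m_2])>0$ for all distinct $m_1,m_2\in L^{p'}_+(\Omega)$. Then there is at most one solution $(u,m)$.
\end{theorem}

\subsection{Necessity of the hypotheses}

\begin{theorem}[Necessity]\label{thm:sharp}
\begin{enumerate}
\item[(i)] Let $1<p\le p_*(\C)$, and let $H=P^+$, that is, $\A=\C$, $a(x,\alpha)=\alpha$ and $f=0$. For every $\Omega$ there is a $g\in L^p_+(\Omega)$ such that $H[u]=-g$ has no solution in $W^{2,1}_{\loc}(\Omega)$. Thus the MFG system with $F\equiv-g$ has no solution.
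\item[(ii)] If Assumption~\ref{as:dom} fails, the MFG system with $f=0$ and $F\equiv-1$ has no solution.
\end{enumerate}
\end{theorem}

Part (i) concerns the class $\C$ as a whole. A particular Hamiltonian, such as a linear one, may allow smaller exponents.

\begin{remark}
Let $\C$ be the convex hull of the matrices in Proposition~\ref{prop:pstar}(iii). Letting $\Lambda\to\infty$ shows that Corollary~\ref{cor:cases}(a) fails for each $p<d$. For $d\ge3$ and $\Lambda=2(d-1)/(d-2)$, the class satisfies \eqref{eq:cordes} with $\varepsilon=0$, and $p_*\ge2$. Constant couplings are completely continuous, so \cite[Theorem~3.3]{SS} does not extend to $\varepsilon=0$.
\end{remark}

\section{Elliptic operators above the critical exponent}\label{sec:elliptic}

We use the following known results. In them, $L$ is an operator of class $\C$, and $H_0(M)=\max_{A\in\C_0}(-A:M)$ for a nonempty compact set $\C_0\subset\C$. The constants do not depend on $L$ or $\C_0$.

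\begin{enumerate}
\item[(K1)] \emph{Solvability} \cite[Theorem~2.1]{Kry}. Let $D$ be smooth and bounded, $\phi\in L^\infty(D)$ and $v\in C^\infty(\overline D)$. For each of the operators $H_0$, $P^\pm$ and, if $D\subset\Omega$, $H$, the Dirichlet problem with right-hand side $\phi$ and boundary values $v$ has a unique solution in $\bigcap_{q<\infty}W^{2,q}(D)$.
\item[(K2)] \emph{ABP estimate} \cite[Theorem~9.1]{GT}. If $D$ is bounded, $v\in W^{2,d}_{\loc}(D)\cap C(\overline D)$ and $v\le0$ on $\partial D$, then $v\le C\norm{P^-[v]^+}_{d,D}$.
\item[(K3)] \emph{Weak Harnack inequality} (\cite[Theorem~9.22]{GT} and a chain of balls). There is a $\gamma_1>0$ such that $\norm{y}_{\gamma_1,B_{3/4}}\le C\inf_{B_{1/2}}y$ whenever $y\in W^{2,d}_{\loc}(B_1)$, $y\ge0$ and $Ly\ge0$.
\item[(K4)] \emph{Local maximum principle and Evans--Krylov theorem} (\cite[Theorem~9.20]{GT}, \cite[Theorem~6.6]{CC}). There is a $\sigma\in(0,1)$ such that, if $w\in W^{2,d}_{\loc}(B_r)$ and $H_0[w]=0$, then $\norm{w}_{C^{2,\sigma}(B_{r/2})}\le C_{r,\gamma}\norm{w}_{\gamma,B_r}$ for every $\gamma>0$.
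\item[(K5)] \emph{$W^{2,\epsilon}$ estimate} (\cite[Proposition~3.1]{ASS} and a covering). There are $\gamma_2,t_0>0$ with the following property. Let $y\in C(B_1)$ satisfy $|y|\le1$ and $P^+[y]\ge0$ in the viscosity sense, and let $t\ge t_0$. At each point of $B_{3/4}$ outside a set of measure at most $Ct^{-\gamma_2}$, a paraboloid with Hessian $-tI$ touches $y$ locally from below.
\end{enumerate}
Recall also that functions in $W^{2,d}_{\loc}$ have second-order Taylor expansions almost everywhere, and that strong supersolutions in this space are viscosity supersolutions.

\subsection{Interior estimates}

Fix $\gamma$ with $0<\gamma<\frac12\min\{1,\gamma_1,\gamma_2\}$.

\begin{lemma}\label{lem:super}
If $y\in W^{2,d}_{\loc}(B_1)$, $y\ge0$ and $Ly\ge0$ for an operator $L$ of class $\C$, then
\[
\norm{y}_{\gamma,B_{3/4}}+\norm{D^2y}_{\gamma,B_{3/4}}\le C\inf_{B_{1/2}}y .
\]
\end{lemma}

\begin{proof}
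By homogeneity, it suffices to bound the left-hand side when $\inf_{B_{1/2}}y\le1$. Then (K3) bounds the first term and gives $|\{y\ge t\}\cap B_{3/4}|\le Ct^{-\gamma_1}$. Apply (K5) to the viscosity supersolution $\min\{y,t\}/t$. At almost every touching point with $y<t$ we have $D^2y\ge-t^2I$. Since $Ly\ge0$ and $L$ is uniformly elliptic, this implies $|D^2y|\le Ct^2$. Hence, for large $t$,
\[
|\{|D^2y|>Ct^2\}\cap B_{3/4}|\le C(t^{-\gamma_1}+t^{-\gamma_2}).
\]
The choice of $\gamma$ now gives the result.
\end{proof}

\begin{lemma}\label{lem:lin}
Suppose that $(\mathrm A_s)$ holds, and let $L$ be of class $\C$. If $z\in W^{2,d}(B_1)$ vanishes on $\partial B_1$ and $Lz$ is bounded, then
\[
\norm{z}_{\gamma,B_{3/4}}+\norm{D^2z}_{\gamma,B_{3/4}}\le C\norm{Lz}_{s,B_1}.
\]
The same bound holds for every $z\in W^{2,s}(B_1)$ with compact support.
\end{lemma}

\begin{proof}
Let $\psi=\psi_{|Lz|}$. Then $L\psi\ge|Lz|$, so $L(\psi\pm z)\ge0$, and (K2) gives $|z|\le\psi$. Both $\psi$ and $\psi+z$ are thus nonnegative supersolutions bounded by $2\psi$. Apply Lemma~\ref{lem:super} to each, subtract, and use $(\mathrm A_s)$. The last statement follows by mollification.
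\end{proof}

From here to the end of Section~\ref{sec:exist}, Assumption~\ref{as:p} is in force.

\begin{theorem}\label{thm:CZ}
Let $D'\Subset D\subset\Omega$ be open. Every $v\in W^{2,p}_{\loc}(D)$ satisfies
\[
\norm{v}_{W^{2,p}(D')}\le C\big(\norm{H[v]}_{p,D}+\norm{f}_\infty+\norm{v}_{\gamma,D}\big),
\]
where $C$ depends on $d$, $p$, $\C$, $D$, $D'$ and the modulus of continuity of $a$. The same estimate holds for $P^\pm$, with $f=0$, on any bounded open set $D$.
\end{theorem}

\begin{proof}
\emph{Step 1: constant coefficients.} We show that
\begin{equation}\label{eq:global}
\norm{D^2v}_{p,\R^d}\le C_0\norm{H_0[v]}_{p,\R^d}\qquad\text{for all }v\in W,
\end{equation}
with $C_0$ independent of $\C_0$. By density we may take $v\in C_c^\infty(\R^d)$. Put $h=H_0[v]$, and choose $s\in[1,p)$ for which $(\mathrm A_s)$ holds.

Let $w$ solve $H_0[w]=0$ in $B_1$ with $w=v$ on $\partial B_1$. By \eqref{eq:diff}, $L(v-w)=h$ for some $L$ of class $\C$. Lemma~\ref{lem:lin} gives
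\[
\norm{v-w}_{\gamma,B_{3/4}}+\norm{D^2v-D^2w}_{\gamma,B_{3/4}}\le C\norm{h}_{s,B_1}.
\]
By the Poincar\'e inequality there is an affine function $\ell$ with $\norm{v-\ell}_{1,B_1}\le C\norm{D^2v}_{1,B_1}$. Since $H_0[w-\ell]=0$, (K4) gives
\[
[D^2w]_{C^\sigma(B_{1/4})}\le C\norm{w-\ell}_{\gamma,B_{3/4}}\le C\big(\norm{D^2v}_{1,B_1}+\norm{h}_{s,B_1}\big).
\]
For $0<\theta\le1/4$ we conclude that
\begin{equation}\label{eq:osc}
\frac1{|B_\theta|}\int_{B_\theta}|D^2v-D^2w(0)|^\gamma\le C\theta^{\sigma\gamma}\norm{D^2v}_{1,B_1}^\gamma+C\theta^{-d}\norm{h}_{s,B_1}^\gamma .
\end{equation}
Apply \eqref{eq:osc} to all the functions $r^{-2}v(x+r\,\cdot)$, and use $\big||M|^\gamma-|N|^\gamma\big|\le|M-N|^\gamma$. This bounds the sharp maximal function of $|D^2v|^\gamma$:
\[
(|D^2v|^\gamma)^\#\le C\theta^{\sigma\gamma}\big(\mathcal M|D^2v|\big)^\gamma+C\theta^{-d}\big(\mathcal M|h|^s\big)^{\gamma/s},
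\]
where $\mathcal M$ is the Hardy--Littlewood maximal operator. We use the Fefferman--Stein theorem in $L^{p/\gamma}$, and the maximal theorem in $L^p$ and $L^{p/s}$ \cite{Stein}. They give
\[
\norm{D^2v}_{p,\R^d}^\gamma\le C\theta^{\sigma\gamma}\norm{D^2v}_{p,\R^d}^\gamma+C\theta^{-d}\norm{h}_{p,\R^d}^\gamma .
\]
A small choice of $\theta$ proves \eqref{eq:global}.

\emph{Step 2: localization.} Let $x_0\in\overline{D'}$ and $\C_0=a(x_0,\A)$, and centre all balls at $x_0$. Choose $R\le1$ so that $B_R\Subset D$ and $|a(x,\alpha)-a(x_0,\alpha)|\le1/(4C_0)$ on $B_R\times\A$. For $R/2\le r<r'\le R$, take a standard cutoff $\zeta\in C_c^\infty(B_{r'})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_r$. Since $H_0$ is Lipschitz and positively homogeneous,
\[
|H_0[\zeta v]|\le|H[v]|+\norm{f}_\infty+\frac{|D^2v|}{4C_0}+\frac{C(|v|+|Dv|)}{(r'-r)^2}\qquad\text{in }B_{r'}.
\]
The Gagliardo--Nirenberg and H\"older inequalities give an $N$ such that
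\[
\norm{v}_{W^{1,p}(B_{r'})}\le\epsilon\norm{D^2v}_{p,B_{r'}}+C\epsilon^{-N}\norm{v}_{\gamma,B_{r'}}\qquad\text{for }0<\epsilon<1.
\]
Take $\epsilon$ to be a small multiple of $(r'-r)^2$ and apply \eqref{eq:global} to $\zeta v$. We obtain
\[
\norm{D^2v}_{p,B_r}\le\tfrac12\norm{D^2v}_{p,B_{r'}}+C\big(\norm{H[v]}_{p,D}+\norm f_\infty\big)+C(r'-r)^{-2N-2}\norm{v}_{\gamma,D}.
\]
The iteration lemma \cite[Lemma~6.1]{Giusti} and the interpolation inequality now give the estimate on $B_{R/2}$. A covering argument extends it to $D'$. Finally, $P^+$ has the form \eqref{eq:H} with $f=0$, and $P^-[v]=-P^+[-v]$.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $D\subset\Omega$ be open. If $u_n\rightharpoonup u$ in $W^{2,p}_{\loc}(D)$ and $H[u_n]\to\phi$ in $L^p_{\loc}(D)$, then $H[u]=\phi$.
\end{lemma}

\begin{proof}
Let $B_r\Subset D$ be a ball, and take $\zeta\in C_c^\infty(B_r)$ with $\zeta=1$ on $B_{r/2}$. By \eqref{eq:diff}, $L(u_n-u_k)=H[u_n]-H[u_k]$ for an operator $L$ of class $\C$ that depends on $n$ and $k$. Apply Lemma~\ref{lem:lin}, rescaled and with $s=p$, to $\zeta(u_n-u_k)$:
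\[
\norm{D^2u_n-D^2u_k}_{\gamma,B_{r/2}}\le C\big(\norm{H[u_n]-H[u_k]}_{p,B_r}+\norm{u_n-u_k}_{W^{1,p}(B_r)}\big).
\]
The right-hand side tends to zero by Rellich's theorem. So $D^2u_n$ converges in measure on $B_{r/2}$, and the limit must be the weak limit $D^2u$. The claim follows from the continuity of $H$.
\end{proof}

\subsection{A comparison principle}

\begin{lemma}\label{lem:barrier}
For each $g\in L^p_+(\Omega)$ there is a nonnegative $b_g\in W$ such that $P^-[b_g]\ge g$ in $\Omega$ and $\norm{b_g}_W\le C\norm{g}_{p,\Omega}$. The constant depends only on $d$, $p$, $\C$ and $\diam\Omega$. If $g$ is bounded, then also $b_g\in W^{2,d}(\R^d)$.
\end{lemma}

\begin{proof}
After a translation and a dilation, $\Omega\subset B_{1/4}$. Extend $g$ by zero. If $g$ is bounded, then Theorem~\ref{thm:CZ}, Lemma~\ref{lem:super} and $(\mathrm A_p)$ give $\norm{\psi_g}_{W^{2,p}(B_{1/2})}\le C\norm g_{p,\Omega}$. Put $b_g=\zeta\psi_g$, where $\zeta\in C_c^\infty(B_{1/2})$ is nonnegative and equals $1$ on $B_{1/4}$.

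In general, write $g=\sum_jg_j$ with bounded $g_j\ge0$ and $\sum_j\norm{g_j}_{p,\Omega}\le2\norm g_{p,\Omega}$. Since $P^-$ is superadditive and continuous, $b_g=\sum_jb_{g_j}$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $D\subset\Omega$ be open, $v\in V_-(D)$ and $g\in L^p_+(\Omega)$. If $P^-[v]\le g$ in $D$, then $v\le b_g$ in $D$. In particular, $P^-[v]\le0$ implies $v\le0$.
\end{lemma}

\begin{proof}
We have $v-b_g\in V_-(D)$ and $P^-[v-b_g]\le0$, so it suffices to treat $g=0$. Take $\epsilon$, $K$ and $\eta$ as in \eqref{eq:Vminus}, and an open set $D'$ with $K\subset D'\Subset D$. Put $y=v-\eta$. For small $\delta$, the function $y_\delta$ is smooth on $\overline{D'}$ and nonpositive on $\partial D'$.

Let $g^\delta=P^-[y_\delta]^+\mathbf 1_{D'}$. This function is bounded, and $\limsup_{\delta\to0}\norm{g^\delta}_{p,\Omega}\le C\epsilon$ because $P^-[y]\le C|D^2\eta|$. By (K2), $y_\delta\le b_{g^\delta}$ in $D'$. Letting $\delta\to0$ gives $\norm{y^+}_{p,D}\le C\epsilon$. Hence $\norm{v^+}_{p,D}\le C\epsilon$, with $C$ independent of $\epsilon$.
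\end{proof}

\subsection{Fully nonlinear HJB equations}

Fix smooth open sets $\Omega_n\Subset\Omega_{n+1}$ whose union is $\Omega$.

\begin{lemma}\label{lem:density}
Condition \eqref{eq:density} implies Assumption~\ref{as:dom}.
\end{lemma}

\begin{proof}
By (K1) with $f=0$, there is a solution $\tau_n$ of $\min_\alpha\{-a:D^2\tau_n\}=1$ in $\Omega_n$ that vanishes on $\partial\Omega_n$. It satisfies $L_n\tau_n=1$ for some $L_n$ of class $\C$, so $0\le\tau_n\le C$ by (K2). By Theorem~\ref{thm:CZ} and Lemma~\ref{lem:closed}, a subsequence converges weakly in $W^{2,p}_{\loc}(\Omega)$ to a solution $\tau\ge0$ of the same equation in $\Omega$.

Extend $\tau_n$ by zero, fix $x_0\in\partial\Omega$, and put $\omega_n(r)=\sup_{B_r(x_0)}\tau_n$. There are $c>0$ and $r_k\to0$ with $|B_{r_k}(x_0)\setminus\Omega|\ge cr_k^d$. In $B_{2r_k}(x_0)$, the function $\omega_n(2r_k)-\tau_n$ is nonnegative, and it equals $\omega_n(2r_k)$ outside $\Omega_n$. The boundary form of the weak Harnack inequality \cite[Theorem~9.27]{GT} therefore gives
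\[
\omega_n(2r_k)\le C\big(\omega_n(2r_k)-\omega_n(r_k)+r_k^2\big),
\]
with $C>1$ independent of $n$ and $k$. So $\omega=\sup_n\omega_n$ satisfies $\omega(r_k)\le(1-C^{-1})\omega(2r_k)+r_k^2$. Since $\omega$ is bounded and nondecreasing, $\omega(0+)=0$. Thus $\tau$ tends to zero at every boundary point, and $\tau\in V$.
\end{proof}

Under Assumption~\ref{as:dom} we have $P^-[\tau]\le1$ and $P^-[-\tau]\le-1$. Also, $D^2\tau=0$ almost everywhere on $\{\tau=0\}$, so this set is null. Lemma~\ref{lem:comp} therefore gives
\begin{equation}\label{eq:tau}
0<\tau\le b_1\qquad\text{a.e. in }\Omega.
\end{equation}

\begin{proposition}\label{prop:HJB}
Let Assumption~\ref{as:dom} hold. For each $\phi\in L^p(\Omega)$ there is a unique $U(\phi)\in V$ with $H[U(\phi)]=\phi$. If $v\in V$ and $H[v]\le\phi$, then $v\le U(\phi)$. The map $U$ is nondecreasing and concave, and
\begin{equation}\label{eq:Ubounds}
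|U(\phi)|\le b_{|\phi|+\norm f_\infty},\qquad|U(\phi_1)-U(\phi_2)|\le b_{|\phi_1-\phi_2|}.
\end{equation}
\end{proposition}

\begin{proof}
Whenever the solutions exist, \eqref{eq:diff} and Lemma~\ref{lem:comp} give the comparison property, uniqueness, monotonicity and \eqref{eq:Ubounds}. Concavity follows from comparison and the convexity of $H$. It remains to prove existence.

First let $\phi$ be bounded, and put $N=\norm\phi_\infty+\norm f_\infty$. Then $H[-N\tau]\le\phi\le H[N\tau]$. By (K1) there is a solution $u_n$ of $H[u_n]=\phi$ in $\Omega_n$ that vanishes on $\partial\Omega_n$. Since $\tau\ge0$, the functions $\pm u_n-N\tau$ belong to $V_-(\Omega_n)$. So \eqref{eq:diff} and Lemma~\ref{lem:comp} give $|u_n|\le N\tau$. By Theorem~\ref{thm:CZ} and Lemma~\ref{lem:closed}, a subsequence converges to a solution $u\in W^{2,p}_{\loc}(\Omega)$. It belongs to $V$ because $|u|\le N\tau$.

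For general $\phi$, choose bounded $\phi_n\to\phi$ with $\norm{\phi_{n+1}-\phi_n}_{p,\Omega}\le2^{-n}$. By \eqref{eq:Ubounds}, $U(\phi_n)$ converges in $L^p(\Omega)$ to some $u$. Theorem~\ref{thm:CZ} and Lemma~\ref{lem:closed} show that $u\in W^{2,p}_{\loc}(\Omega)$ and $H[u]=\phi$. Moreover,
\[
|u-U(\phi_n)|\le\sum_{k\ge n}b_{|\phi_{k+1}-\phi_k|},
\]
and the sum has norm at most $C2^{-n}$ in $W$. Since $U(\phi_n)\in V$, the definition \eqref{eq:Vminus} gives $u\in V$.
\end{proof}

\section{Equivalence of the PDI and VI problems}\label{sec:equiv}

In this section, Assumptions~\ref{as:p}, \ref{as:dom} and~\ref{as:G} hold. By \eqref{eq:tau}, $\tau\in L^1(G)$. The following lemma reduces the boundary condition for $m$ to the inequality \eqref{eq:noinflow}, which expresses that no players enter through $\partial\Omega$.

\begin{lemma}\label{lem:kato}
Let $m\in L^{p'}_+(\Omega)$. Let $L=-\bar a:D^2$, where $\bar a$ is measurable and $\bar a(x)\in\conv a(x,\A)$. Suppose that
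\begin{align}
(m,L\xi)&=\int\xi\dG\qquad\text{for all }\xi\in C_c^\infty(\Omega),\label{eq:interior}\\
\int_\Omega mL\tau&\le\int\tau\dG.\label{eq:noinflow}
\end{align}
Then \eqref{eq:PDI} holds.
\end{lemma}

\begin{proof}
Note that $L\tau\ge1$. Let $v\in V$ and $h\in L^p(\Omega)$ satisfy $Lv\le h$. Fix $t,\kappa>0$ and put $z=v+t\tau\in V$. Let $\beta$ be smooth and convex, with $\beta=0$ on $(-\infty,0]$ and $\beta'=1$ on $[\kappa,\infty)$. Then $0\le\beta'\le1$ and $r-\kappa\le\beta(r)\le r^+$.

Take $\epsilon$, $K$ and $\eta$ as in \eqref{eq:Vminus} for $z$. Put $y=z-\eta$, and choose an open set $D$ with $K\subset D\Subset\Omega$. For small $\delta$ we have $\beta(y_\delta)\in C_c^\infty(D)$, and convexity gives $L\beta(y_\delta)\le\beta'(y_\delta)Ly_\delta$. We insert this function in \eqref{eq:interior} and use $m\ge0$. Since $y_\delta\to y$ in $W^{2,p}(D)$ and in $L^1(D;G)$, and since $y\le0$ outside $K$, we obtain
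\[
\int\beta(y)\dG\le\int_\Omega m\beta'(y)Ly
\le\int_\Omega m\beta'(y)h+t\int_\Omega mL\tau+C\epsilon\norm m_{p',\Omega}.
\]
As $\epsilon\to0$, we have $\eta\to0$ in $L^p(\Omega)$ and in $L^1(G)$. Using \eqref{eq:noinflow}, we find that
\[
\int(v+t\tau-\kappa)\dG\le\int\beta(z)\dG\le\int_\Omega m\beta'(v+t\tau)h+t\int\tau\dG .
\]
The terms $t\int\tau\dG$ cancel. Since $\tau>0$, we have $\beta'(v+t\tau)\to1$ almost everywhere as $t\to\infty$. Dominated convergence gives $\int v\dG\le(m,h)+\kappa G(\Omega)$, and $\kappa$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Let $(u,m)$ solve the PDI problem, and let $v$ be a test function for \eqref{eq:VI}. The subgradient inequality gives $-\bar a:D^2(v-u)\le H[v]-H[u]\in L^p(\Omega)$. So \eqref{eq:PDI}, applied to $v-u$, gives \eqref{eq:VI}.

Conversely, let $(u,m)$ solve the VI problem. By Lemma~\ref{lem:kato}, it suffices to find $-\bar a\in\Sel[u]$ that satisfies \eqref{eq:interior} and \eqref{eq:noinflow}.

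\emph{Step 1: one direction at a time.} Let $\xi\in C_c^\infty(\Omega)$ and $t\ge0$, and put $z=\xi-t\tau\in V$. For $\lambda>0$, set $q_\lambda=(H[u+\lambda z]-H[u])/\lambda$. Since $-a(x,\alpha):D^2\tau\ge1$ for every $\alpha$, we have $q_\lambda\le C\norm{D^2\xi}_\infty$. By convexity, as $\lambda\downarrow0$,
\[
q_\lambda(x)\downarrow q_0(x):=\max\{A:D^2z(x)\ :\ A\in\partial_MH(x,D^2u(x))\}.
\]
For $N>0$, the function $h=H[u]+\lambda\max\{q_\lambda,-N\}$ belongs to $L^p(\Omega)$, and $H[u+\lambda z]\le h$. So $u+\lambda z\le U(h)$ by Proposition~\ref{prop:HJB}. Testing \eqref{eq:VI} with $U(h)$ gives
\[
\int z\dG\le(m,\max\{q_\lambda,-N\}).
\]
Let $\lambda\to0$ and then $N\to\infty$. Monotone convergence gives $\int z\dG\le\int_\Omega mq_0$. By measurable selection, $q_0=A:D^2z$ for some $A\in\Sel[u]$.

\emph{Step 2: a common selection.} For compact $K\subset\Omega$, define
\[
\mathcal L_K(A;\xi,t)=(m,A:D^2\xi)-t\int_Km\,A:D^2\tau-\int(\xi-t\tau)\dG
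\]
for $A\in\Sel[u]$ and $(\xi,t)\in C_c^\infty(\Omega)\times[0,\infty)$. This function is real-valued. It is affine and weak-$*$ continuous in $A$, and linear in $(\xi,t)$. Every $A\in\Sel[u]$ satisfies $A:D^2\tau\ge1$. Hence $\mathcal L_K$ decreases as $K$ grows, and Step~1 gives $\max_A\mathcal L_K(A;\xi,t)\ge0$ for every $(\xi,t)$.

The set $\Sel[u]$ is convex and weak-$*$ compact, so Fan's minimax theorem \cite{Fan} gives
\[
\max_A\inf_{(\xi,t)}\mathcal L_K=\inf_{(\xi,t)}\max_A\mathcal L_K\ge0.
\]
The sets $S_K=\{A\in\Sel[u]:\mathcal L_K(A;\cdot,\cdot)\ge0\}$ are therefore nonempty. They are weak-$*$ compact and decrease with $K$, so they have a common element $-\bar a$. Taking $t=0$ and $\pm\xi$ gives \eqref{eq:interior}. Taking $\xi=0$, $t=1$ and $K\uparrow\Omega$ gives \eqref{eq:noinflow}.
\end{proof}

\section{Existence and uniqueness of solutions}\label{sec:exist}

\subsection{Proof of the existence of a solution}

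We use a special case of a theorem of Brezis \cite{Brezis}; see \cite[Chapter~2, Theorem~8.5]{Lions}. Let $F\colon L^{p'}\to L^p$ be pseudomonotone. Let $E\colon L^{p'}\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with bounded effective domain. Then there is an $m\in L^{p'}$ such that
\begin{equation}\label{eq:brezis}
E(m)+(m,F[m])\le E(\mu)+(\mu,F[m])\qquad\text{for all }\mu\in L^{p'}.
\end{equation}

\begin{lemma}\label{lem:abstract}
Let $J\colon L^p(\Omega)\to\R$ be concave, nondecreasing and Lipschitz with constant $R$, and let $F$ be pseudomonotone. Then there is an $m\in L^{p'}(\Omega)$ such that
\begin{equation}\label{eq:supergrad}
J(\phi)-J(F[m])\le(m,\phi-F[m])\qquad\text{for all }\phi\in L^p(\Omega).
\end{equation}
Every such $m$ satisfies $m\ge0$ and $\norm m_{p',\Omega}\le R$.
\end{lemma}

\begin{proof}
The function $E(\mu)=\sup_\phi\{J(\phi)-(\mu,\phi)\}$ is convex and lower semicontinuous. Being concave and continuous, $J$ has a supergradient $\mu$ at each $\phi$, and then $E(\mu)+(\mu,\phi)=J(\phi)$. In particular, $E$ is proper.

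If $E(\mu)<\infty$, then $(\mu,\phi)\ge\limsup_{t\to\infty}J(t\phi)/t$ for all $\phi$. The right-hand side is at least $-R\norm\phi_{p,\Omega}$, and it is nonnegative when $\phi\ge0$. So $\norm\mu_{p',\Omega}\le R$ and $\mu\ge0$. This proves the last assertion, and shows that $E$ has bounded effective domain.

Let $m$ satisfy \eqref{eq:brezis}, and take $\mu$ to be a supergradient of $J$ at $F[m]$. Then $E(m)+(m,F[m])\le J(F[m])$, which is \eqref{eq:supergrad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Put $J(\phi)=\int U(\phi)\dG$. By Proposition~\ref{prop:HJB}, $J$ is finite, concave and nondecreasing. By \eqref{eq:Ubounds} and Lemma~\ref{lem:barrier},
\[
|J(\phi_1)-J(\phi_2)|\le C_G\norm{b_{|\phi_1-\phi_2|}}_W\le CC_G\norm{\phi_1-\phi_2}_{p,\Omega}.
\]
The test functions in \eqref{eq:VI} are exactly the functions $U(\phi)$ with $\phi\in L^p(\Omega)$. So $(u,m)$ solves the VI problem if and only if $u=U(F[m])$ and \eqref{eq:supergrad} holds. Lemma~\ref{lem:abstract} gives a solution and the bound on $m$. By Theorem~\ref{thm:equiv}, this pair also solves the PDI problem. The bound on $u$ follows from \eqref{eq:Ubounds} and Theorem~\ref{thm:CZ}.
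\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
Take $\C$ to be the convex hull of the range of $a$. If $a$ satisfies \eqref{eq:cordes}, so does $\C$, by the triangle inequality. Parts (a) and (b) then follow from Theorem~\ref{thm:exist}, Proposition~\ref{prop:pstar}(ii) and Lemma~\ref{lem:density}.

For (c), we first check that $H^2\cap H^1_0\subset V$. Since $\Omega$ is convex, $\Delta\colon H^2\cap H^1_0\to L^2$ is an isomorphism. So each $v\in H^2\cap H^1_0$ is the $H^2$-limit of functions $v_n\in H^2\cap H^1_0$ with bounded Laplacian. The $v_n$ are continuous on $\overline\Omega$ and vanish on $\partial\Omega$, and the differences $v-v_n$ have extensions that tend to zero in $W$. Hence $v\in V$.

By \cite[Lemma~5.1]{SS} and uniqueness in $V$, it follows that $U$ is a Lipschitz map from $L^2$ onto $H^2\cap H^1_0$. Lemma~\ref{lem:abstract} therefore applies to $J(\phi)=\langle G,U(\phi)\rangle$, and gives a solution of the VI problem of \cite{SS}. It solves their PDI problem by \cite[Theorem~3.1]{SS}.
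\end{proof}

\subsection{Proof of the uniqueness of the solution}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
We use the argument of Lasry and Lions in the form given in \cite{SS}. Let $(u_1,m_1)$ and $(u_2,m_2)$ be solutions. By Theorem~\ref{thm:equiv} both solve the VI problem, and each $u_i$ is a test function for \eqref{eq:VI}. Adding the two inequalities gives $(m_1-m_2,F[m_1]-F[m_2])\le0$. So $m_1=m_2$, and then $u_1=U(F[m_1])=u_2$.
\end{proof}

\section{Necessity of the conditions on the exponent and the domain}\label{sec:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (ii), if $(u,m)$ were a solution, then $\tau=-u$ would satisfy Assumption~\ref{as:dom}.

For (i), we may assume that $B_2\subset\Omega$ after a translation and a dilation. By Proposition~\ref{prop:pstar}(i), $(\mathrm A_p)$ fails. So there are $g_j\in L^\infty_+(B_1)$ with $\norm{g_j}_{p,B_1}\le2^{-j}$ and $\psi_{g_j}\ge j$ on $B_{1/2}$. Extend them by zero and put $g=\sum_jg_j$.

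Suppose that $u\in W^{2,1}_{\loc}(\Omega)$ solves $P^+[u]=-g$, and put $y=-u$. Then
\begin{equation}\label{eq:constA}
-A:D^2y\ge g\ge0\qquad\text{for every constant matrix }A\in\C .
\end{equation}
In particular, $y$ is superharmonic after a linear change of variables. Hence $y\ge-N$ in $B_{3/2}$ for some $N$. The inequalities \eqref{eq:constA} are linear with constant coefficients, so they can be mollified. This gives $P^-[y_\delta]\ge(g_j)_\delta$ in $B_1$ for $\delta<1/2$. Apply (K2) to $\psi_{g_j}-y_\delta-N$:
\[
\psi_{g_j}\le y_\delta+N+C\norm{g_j-(g_j)_\delta}_{d,B_1}\qquad\text{in }B_1.
\]
Letting $\delta\to0$ gives $y\ge j-N$ almost everywhere in $B_{1/2}$. This cannot hold for every $j$.
\end{proof}

\section*{Conclusion}

For continuous uniformly elliptic diffusion coefficients in dimension $d\ge2$, two conditions govern existence for \eqref{eq:mfg}: the inequality $p>p_*(\C)$, and the solvability of the exit time problem. Together they give a solution for every pseudomonotone coupling and every nonnegative measure source in $W^{-2,p'}(\R^d)$. If either fails, there are data for which no solution exists. We have not computed $p_*(\C)$ for general $\C$, and the results do not cover local couplings that are not monotone.

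\appendix
\section{Properties of the critical exponent}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:pstar}]
(i) It suffices to show that $(\mathrm A_s)$, with $s>1$, implies $(\mathrm A_r)$ for some $r\in(1,s)$.

\emph{Step 1: a reverse H\"older inequality.} Let $L$ be of class $\C$ with smooth coefficients. Call a smooth function $\mu\ge0$ an adjoint solution in $D$ if $\int\mu L\xi=0$ for all $\xi\in C_c^\infty(D)$. Let $\mu$ be an adjoint solution in $B_1$, and let $g\in L^\infty_+(B_1)$ vanish outside $B_{1/4}$.

Lemma~\ref{lem:super} and $(\mathrm A_s)$ give $\norm{\psi_g}_{\gamma,B_{3/4}}\le C\norm g_{s,B_1}$. Also $P^+[-\psi_g]=0$ outside $B_{1/4}$. So (K4) gives
\[
|\psi_g|+|D\psi_g|\le C\norm g_{s,B_1}\qquad\text{on }B_{5/8}\setminus B_{3/8}.
\]
Take a nonnegative $\zeta\in C_c^\infty(B_{5/8})$ with $\zeta=1$ on $B_{3/8}$. Then $L(\zeta\psi_g)\ge g-C\norm g_{s,B_1}$. By density, $\int\mu L(\zeta\psi_g)=0$, and hence $\int\mu g\le C\norm g_{s,B_1}\norm\mu_{1,B_1}$. By duality,
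\[
\norm\mu_{s',B_{1/4}}\le C\norm\mu_{1,B_1}.
\]
The class of operators is invariant under translations and dilations, so the averaged form of this inequality holds on every ball. Gehring's lemma \cite[Chapter~6]{Giusti} and a covering argument give an $r\in(1,s)$ such that
\begin{equation}\label{eq:gehring}
\norm\mu_{r',B_1}\le C\norm\mu_{1,B_2}
\end{equation}
for all adjoint solutions in $B_2$. Neither $r$ nor $C$ depends on $L$.

\emph{Step 2: duality.} Let $g\in L^\infty_+(B_1)$, and choose a measurable $\C$-valued $\bar a$ with $-\bar a:D^2\psi_g=g$. Extend $\bar a$ by a constant in $\C$ and mollify it. This gives operators $L_k$ of class $\C$ with smooth coefficients. By dominated convergence, $g_k:=|L_k\psi_g|\mathbf 1_{B_1}$ converges to $g$ in $L^q(B_1)$ for every $q<\infty$.

Let $y_k\in W^{2,d}(B_4)$ solve $L_ky_k=g_k$ with $y_k=0$ on $\partial B_4$. By (K2), $y_k\ge0$ in $B_4$ and $y_k\ge\psi_g$ in $B_1$. Fix $x_0$ with $|x_0|=2$, and let $\mu_k\ge0$ be the Green function defined by
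\[
y(x_0)=\int_{B_4}\mu_kL_ky\qquad\text{for all }y\in W^{2,d}(B_4)\text{ vanishing on }\partial B_4.
\]
It is an adjoint solution in $B_2$. The choice $y=16-|x|^2$ shows that $\norm{\mu_k}_{1,B_4}\le C$. By (K3), rescaled to $B_4$, and by \eqref{eq:gehring},
\[
\inf_{B_{1/2}}\psi_g\le C\norm{y_k}_{\gamma_1,B_3}\le C\inf_{B_2}y_k\le Cy_k(x_0)=C\int_{B_1}\mu_kg_k\le C\norm{g_k}_{r,B_1}.
\]
Letting $k\to\infty$ proves $(\mathrm A_r)$.

(ii) Property $(\mathrm A_d)$ follows from (K2). Under the Cordes condition, \cite[Lemma~5.1]{SS}, applied to $P^+$ on $B_1$, gives $\norm{\psi_g}_{H^2(B_1)}\le C\norm g_{2,B_1}$. This implies $(\mathrm A_2)$. Both strict inequalities now follow from (i).

(iii) Put $n=1+(d-1)/\Lambda$, and let $L$ have the coefficient $c(I+(\Lambda-1)x\otimes x/|x|^2)$. On functions of $t=|x|$ it acts by $Lv=-c\Lambda t^{1-n}(t^{n-1}v')'$. For $0<\rho\le1/2$, the $C^{1,1}$ function
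\[
v(x)=\frac1{c\Lambda n}\int_{|x|}^1t^{1-n}\min\{t,\rho\}^n\,\mathrm dt
\]
vanishes on $\partial B_1$ and solves $Lv=g$ with $g=\mathbf 1_{B_\rho}$. Since $L\psi_g\ge g$, (K2) gives $\psi_g\ge v\ge c'\rho^n$ on $B_{1/2}$, with $c'>0$ independent of $\rho$. So $(\mathrm A_s)$ implies $\rho^n\le C\rho^{d/s}$ for all small $\rho$. This forces $s\ge d/n=d\Lambda/(\Lambda+d-1)$.
\end{proof}

\end{document}
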